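# The Cost of Negating a Two-Level Lattice Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many linear programs (LPs) are needed to verify a lower bound on a scalar Two-Level Lattice (TLL) Neural Network (NN) with $N$ local linear functions, $M$ selector sets and fixed input dimension $n$. The verifier Fast BATLLNN reduces an upper bound to $M$ linear feasibility problems, but for a lower bound it enumerates $O(N^n)$ regions per threshold. This asymmetry would disappear if the negated network were a small TLL NN. For $N\le M\le N^2$, we show that negation can require $N^{n-o(1)}\sqrt M$ selector sets, and that $O(N^n\sqrt M)$ always suffice when new local linear functions are allowed. The lower bound applies to every list of convex programs that is fixed before the input polytope and the threshold are known.

If the list may depend on the threshold and $n\ge2$, its optimal worst-case length is $\Theta(\min(N,M)^n)$ for $M\ge N^{1-1/(2n-1)}$, and $N^{\lfloor n/2\rfloor+o(1)}$ for $n\le M\le N^{o(1)}$. Our bounds are unconditional. They concern the length of such lists, for full-dimensional input polytopes, and not the running time of arbitrary algorithms.

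## 1 Introduction

Verifying a NN controller in closed loop means asking many questions about one network. It is therefore natural to preprocess the network once, so that every later question reduces to a short list of LPs.

Ferlez, Khedr and Shoukry [1] showed that a TLL NN already has this form for *upper* bounds: each of its $M$ selector sets gives one linear feasibility problem. For *lower* bounds, their tool Fast BATLLNN expands the property into a union of "intersection terms". It then observes that the non-empty terms are witnessed by the $O(N^n)$ regions of a hyperplane arrangement. This halves the exponent of the earlier verifier [2]. However, the arrangement changes with the threshold, and the region count does not decrease with $M$.

In this paper, we bound how far each of these two features can be improved.

The dependence on the threshold can be removed by rewriting $-f$ as a TLL NN, since a lower bound on $f$ is an upper bound on $-f$. Our main result determines the cost of doing so. **For every fixed $n$ and $N\le M\le N^2$, the worst-case number of selector sets for $-f$ is $N^n\sqrt M$, up to a factor $2^{O(\sqrt{\log M})}$.** The experiments in [1] all have $M=N$. There the cost is $N^{n+1/2-o(1)}$, which exceeds the number of regions for any single threshold.

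For a single threshold, we show that the count $O(N^n)$ is optimal when $M\ge N$. For smaller $M$, we show that
$$O\big(N^{\lfloor n/2\rfloor}(M\log N)^{\lceil n/2\rceil}\big)$$
of the intersection terms of [1] suffice. Thus, for $n\ge2$ and $n\le M\le N^{o(1)}$, the exponent can be halved a second time, and we show that it cannot be reduced further.

Our lower bounds apply to lists of convex programs chosen without knowledge of the input polytope. They do not restrict algorithms that choose their LPs adaptively. Section 4.4 collects the results and identifies the ranges of $M$ in which a gap remains.

**Related work:** Every Continuous Piecewise Affine (CPWA) function has both a max-min and a min-max form. The standard construction uses one term for each of $O(N^{2n})$ unique-order regions [3, 4], and the min-max form has been used for certification [5]. Zanotti [6] showed that $N$ affine functions give $O(N^{n+1})$ pieces, and that $N^{n+1-o(1)}$ are possible. These bounds do not track $M$. To our knowledge, the worst-case cost of converting between the two forms has not previously been determined in terms of $N$ and $M$. Parameterized hardness results for general ReLU networks [7] concern running time and rest on complexity assumptions.

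We borrow several geometric ideas:

- Our examples start from the long monotone paths of Balogh et al. [8], and they use sawtooth functions to add dimensions, as in [6].
- Section 4.2 uses Chazelle's notch-cutting procedure [9]. Aronov and Sharir [10] used such decompositions for simplices in any dimension.
- Separating "short" from "long" vertices is a classical device from the study of $k$-sets [11]. See [12] for convex polygons in line arrangements.
- The bound on the number of holes in a union of convex sets is due to Katona and Kovalev [13].
- Section 4.3 combines backwards analysis with Seidel's proof of the upper bound theorem [14]. Its bound has the same shape as that of Aronov, Bern and Eppstein [15] for arrangements of polytopes.

## 2 Preliminaries

### 2.1 Notation

The dimension $n$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it. We write $\overline A$ for the closure of $A$, and $\operatorname{epi}f=\{(x,y):y\ge f(x)\}$. Logarithms are to base 2.

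### 2.2 Two-Level Lattice Neural Networks

**Definition 1.** A scalar **TLL NN of size $(N,M)$** computes
$$f(x)=\max_{1\le j\le M}\ \min_{i\in s_j}\ \ell_i(x),\qquad x\in\mathbb R^n.$$
The affine functions $\ell_1,\dots,\ell_N$ are its **local linear functions**, and the non-empty sets $s_j\subseteq\{1,\dots,N\}$ are its **selector sets**.

A network can be padded to any larger size. The maximum of several TLL NNs is a TLL NN whose size is the sum of their sizes. A univariate CPWA function with at most $L$ affine components is a TLL NN of size $(L,L^2)$, with one selector set for each interval on which the order of the components is constant [3].

**Theorem 1** ([8]; see [6, Corollary 3.5]). *There are constants $\beta,c>0$ such that, for every $L$, some CPWA function $\mathbb R\to\mathbb R$ has at most $L$ affine components and at least $\beta L^2\,2^{-c\sqrt{\log L}}$ maximal affine pieces.*

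### 2.3 Hyperplane Arrangements

Let $\varphi_1,\dots,\varphi_N$ be affine functions on $\mathbb R^d$, where $N\ge d\ge2$, and let $H_i=\{\varphi_i=0\}$. A **region** is a non-empty set obtained by prescribing a strict sign for every $\varphi_i$. There are $O(N^d)$ regions, of which $O(N^{d-1})$ are unbounded. Faces of dimension $d-1$, $d-2$ and $0$ are called **facets**, **ridges** and **vertices**.

The arrangement is **simple** if every $d$ hyperplanes meet in exactly one point and no $d+1$ meet. In a simple arrangement, every ridge is surrounded by four regions and four facets, and the closure of every face contains a vertex.

## 3 Problem Formulation

We begin with the scalar lower bound problem of [1], restricted to full-dimensional input polytopes.

**Problem 1.** Given a TLL NN $f$, a full-dimensional convex polytope $P_X$ and a threshold $a$, decide whether $f(x)<a$ for some $x\in P_X$.

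A preprocessor may or may not know $a$. Both cases can be described by one geometric object:

| Case | $d$ | $\varphi_i$ | Queries |
|---|---|---|---|
| One threshold | $n$ | $\ell_i(x)-a$ | $P_X$ |
| All thresholds | $n+1$ | $\ell_i(x)-y$ | $P_X\times(-\infty,a)$ |

In either case, define
$$C_j=\{z\in\mathbb R^d:\varphi_i(z)\ge0\text{ for all }i\in s_j\},\qquad V=\mathbb R^d\setminus\bigcup_j C_j .$$
Problem 1 asks whether the query meets $V$. An **intersection term** is a set $\bigcap_j\{\varphi_{i_j}<0\}$ with $i_j\in s_j$, and $V$ is the union of these terms.

**Definition 2.** An **LP list** is a finite family of convex sets in $\mathbb R^d$ such that every query meets $V$ if and only if it meets some member of the family.

Allowing arbitrary convex sets means that our lower bounds also cover convex programs with auxiliary variables. The lists we construct consist of open polyhedra with at most $N$ constraints, so each member is tested by one LP.

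**Problem 2.** Determine $\kappa_{\rm one}(N,M)$ and $\kappa_{\rm all}(N,M)$, the worst-case lengths of a shortest LP list for a TLL NN of size $(N,M)$ in the two cases.

A TLL NN for $-f$ with $M^*$ selector sets expresses $f$ as a minimum of $M^*$ convex functions. Their epigraphs form an all-threshold LP list, so lower bounds on $\kappa_{\rm all}$ apply to negation.

## 4 LP Lists: Theory

We first construct networks that need long lists. We then give two constructions of short lists, suited to large and small $M$, and compare the results with [1].

### 4.1 Networks That Need Long Lists

To force a long list, we seek many points of $\overline V$ of which no convex subset of $\overline V$ contains more than a few.

**Definition 3.** A finite set $X\subseteq E$ is **$t$-scattered in $E$** if every subset of $X$ whose convex hull lies in $E$ has at most $t$ points.

**Proposition 1.** *Let $X$ be $t$-scattered in $\overline V$. In the all-threshold case, assume also that $X$ lies on the graph of $f$. Then every LP list has at least $|X|/t$ members.*

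*Proof.* It suffices to show that the closures of the members lie in $\overline V$ and cover $X$.

For one threshold, a small cube around a point outside $\overline V$ misses $V$, so it misses every member. Every cube centered at a point of $\overline V$ meets $V$, so it meets some member.

For all thresholds, $\overline V=\operatorname{epi}f$. If $y<f(x)$, choose $a\in(y,f(x))$ and a cube around $x$ on which $f>a$. This query shows that $(x,y)$ belongs to no member. Conversely, take cubes shrinking to $x$ and thresholds decreasing to $f(x)$. Each of these queries meets a member, at a point of $\operatorname{epi}f$, and those points converge to $(x,f(x))$. ∎

The function in Theorem 1 supplies almost $L^2$ scattered points, at a cost of $L^2$ selector sets. The key step is to reuse those selector sets. We place flattened copies of the function along a concave curve, so that one concave $\min$ term can serve every copy.

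**Proposition 2.** *For all $K,L\ge1$, there is a univariate TLL NN $F$ of size $(KL,L^2)$ whose graph contains a set $X$ that is $t$-scattered in $\operatorname{epi}F$, with*
$$|X|/t=\Omega\big(KL^2\,2^{-2c\sqrt{\log L}}\big).$$

*Proof.* **One copy.** For bounded $L$, take $B=0$, let $X_0$ be one point of its graph, and put $t=1$. Otherwise, take $B$ from Theorem 1, and let $P=\Omega(L^22^{-c\sqrt{\log L}})$ be its number of breakpoints.

Rank the components of $B$ by slope, breaking ties arbitrarily. The *length* of a breakpoint is the difference between the ranks of its two components. Each pair of components gives at most one breakpoint, so at most $L\delta$ breakpoints have length at most $\delta$. With $\delta=P/(2L)$, at least $P/2$ breakpoints are longer than $\delta$. After replacing $B$ by $-B$ if necessary, the slope increases at $P/4$ or more of these. Let $X_0$ be the corresponding graph points.

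Suppose that $v,v'\in X_0$, with $v$ to the left of $v'$, are joined by a chord in $\operatorname{epi}B$. Then
$$\text{right slope at }v\ \le\ \text{slope of the chord}\ \le\ \text{left slope at }v'.$$
If both inequalities are equalities, the two components coincide. In either case, the rank intervals of $v$ and $v'$ have disjoint interiors. Hence $X_0$ is $t$-scattered with $t=L/\delta$, and $|X_0|/t\ge P^2/(8L^2)$.

**Many copies.** Write $B=\max_j\min_{i\in s_j}b_i$, using at most $L^2$ selector sets. Rescale horizontally so that $X_0$ lies over $[-\frac14,\frac14]$. Then rescale vertically so that $|b_i(x)|<\frac18$ whenever $|x|\le K+1$. For $q=1,\dots,K$, put $T_q(x)=q^2-2qx$, and define
$$G=\min_qT_q,\qquad F(x)=\max_j\ \min_{q,\ i\in s_j}\big(T_q(x)+b_i(x-q)\big).$$
The network $F$ has size $(KL,L^2)$, and $|F-G|<\frac18$ on $[0,K+1]$.

On $I_q=[q-\frac14,q+\frac14]$, every $q'\ne q$ satisfies
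$$T_{q'}(x)-T_q(x)=(x-q')^2-(x-q)^2\ge\tfrac12 .$$
Therefore $F(x)=T_q(x)+B(x-q)$ on $I_q$. The graph over $I_q$ thus contains an affine copy of $X_0$, which is still $t$-scattered. Let $X$ be the union of these $K$ copies.

It remains to show that a chord between different copies leaves $\operatorname{epi}F$. Take $x\in I_q$ and $x'\in I_{q'}$ with $q<q'$. Put $x^*=q+\frac12$, $u=x^*-x$ and $w=x'-x^*$, so that $u,w\ge\frac14$. Then
$$G(x)=G(x^*)+2qu,\qquad G(x')\le T_{q+1}(x')=G(x^*)-(2q+2)w .$$
At $x^*$, the chord of $G$ has height at most
$$G(x^*)-\frac{2uw}{u+w}\le G(x^*)-\tfrac14 .$$
The chord of $F$ therefore has height less than $G(x^*)-\frac18$, which is less than $F(x^*)$. ∎

Scattered sets multiply under Cartesian products. This lets us combine several copies of $F$, with a sawtooth in each remaining coordinate.

**Theorem 2.** *Let $N\ge2n$ and $n\le M\le N^2$, and put*
$$\mu=\min(N,M),\qquad W=N\sqrt M\,2^{-2c\sqrt{\log M}}.$$
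*Then, for integers $k$,*
$$\kappa_{\rm one}(N,M)=\Omega(W^k\mu^{\,n-2k})\qquad(0\le k\le n/2),$$
$$\kappa_{\rm all}(N,M)=\Omega(W^k\mu^{\,n+1-2k})\qquad(1\le k\le (n+1)/2).$$

*Proof.* Put $N'=\lfloor N/n\rfloor$ and $M'=\lfloor M/n\rfloor$. Each network below is a maximum of at most $n$ networks of size $(N',M')$.

Apply Proposition 2 with $L=\min(\lfloor\sqrt{M'}\rfloor,N')$ and $K=\lfloor N'/L\rfloor$. This gives $F$ and $X$ with $|X|/t=\Omega(W)$. Next, put $J=\min(M',\lfloor N'/2\rfloor)=\Omega(\mu)$ and define
$$\sigma(z)=\max_{1\le q\le J}\min\big(z-q+\tfrac14,\ q+\tfrac14-z\big).$$
The set $Y=\{\frac12,\frac32,\dots,J+\frac12\}$ is $1$-scattered in $\{\sigma\le0\}$.

For one threshold, take $a=0$ and the network
$$h(x)=\max\big\{F(x_1)-x_2,\ \dots,\ F(x_{2k-1})-x_{2k},\ \sigma(x_{2k+1}),\ \dots,\ \sigma(x_n)\big\}.$$
Then
$$\overline V=\{h\le0\}=(\operatorname{epi}F)^k\times\{\sigma\le0\}^{n-2k}.$$
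Projecting onto each factor shows that $X^k\times Y^{n-2k}$ is $t^k$-scattered in $\overline V$. Proposition 1 gives the first bound.

For all thresholds with $n=1$, use $F$ itself. For $n>1$, construct $h$ as above on $x'=(x_2,\dots,x_n)$, with $k-1$ copies of $F$. Let $X'$ be its scattered set. Add a constant to $F$ so that the heights of the points of $X$ lie in some interval $[0,A]$.

Since $X'$ is finite, we can choose $\Lambda>0$ with the following property: whenever the convex hull of a subset of $X'$ leaves $\{h\le0\}$, we have $\Lambda h>A$ somewhere on that hull. Define
$$f(x_1,x')=\max\{F(x_1),\ \Lambda h(x')\}.$$
The points $(x_1,x',y)$ with $(x_1,y)\in X$ and $x'\in X'$ lie on the graph of $f$.

Suppose a subset of these points has its convex hull in $\operatorname{epi}f$. Its projection to $(x_1,y)$ has its hull in $\operatorname{epi}F$, so that projection has at most $t$ points. On the hull of its projection to $x'$ we have $\Lambda h\le A$, so that projection has at most $t^{k-1}$ points. The points are therefore $t^k$-scattered, and Proposition 1 gives the second bound. ∎

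### 4.2 Short Lists for Many Selector Sets

Call a region **free** if it lies in $V$, and **blocked** otherwise. Whether a region is free depends only on its signs. Fast BATLLNN examines regions one at a time. We will instead merge the free regions into a few convex sets.

A **pattern** prescribes strict signs for some of the $\varphi_i$. A family of patterns is **valid** if the regions agreeing with at least one pattern are exactly the free regions. If some $\varphi_i$ is identically zero, we first replace it by the constant $1$, which does not change $V$.

**Proposition 3.** *The open polyhedra defined by a valid family form an LP list. A family that is valid for a sufficiently small perturbation of the $\varphi_i$ is also valid for the original functions.*

*Proof.* A query is convex and has non-empty interior. If it meets an open set, then the intersection has non-empty interior and so meets a region. Applying this to $V$ and to each pattern's polyhedron proves the first claim. For the second, choose one point in each original region. A sufficiently small perturbation preserves all their signs, so every original sign vector remains the sign vector of a region. ∎

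We may therefore assume that the arrangement is simple. The obstacle to merging is a **reflex** ridge, meaning one at which exactly three of the four regions are free. We first show that each reflex ridge costs at most one pattern.

**Proposition 4.** *Suppose the free regions of a simple arrangement form $g$ components under adjacency across facets, and there are $r$ reflex ridges. Then there is a valid family of at most $g+r$ patterns.*

*Proof.* We maintain a set of facets called *walls*. Initially, the walls are the facets between free and blocked regions. A *class* is a component of the free regions under adjacency across facets that are not walls.

Call a ridge *clear* if its four regions are free and it has no incident wall. At a ridge with an incident wall, the walls divide the free regions into consecutive runs. Call the ridge *bad* if some run contains at least three regions. Initially, the bad ridges are the reflex ridges, and each has a run of exactly three.

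**Cutting.** Choose a bad ridge and a facet separating two regions of its run. Let $\Phi$ consist of the facets in the same hyperplane that can be reached from this facet by crossing clear ridges. Make every facet of $\Phi$ a wall.

A clear ridge incident with $\Phi$ receives two opposite walls, so it does not become bad. At every other ridge, runs are only subdivided. Thus no bad ridge is created, and the chosen ridge ceases to be bad.

The regions immediately on one side of $\Phi$ remain connected to one another, through the transverse facets at the formerly clear ridges. The same holds on the other side. Hence the number of classes increases by at most one. After at most $r$ cuts, there are no bad ridges and at most $g+r$ classes.

**Visibility.** We claim that a segment between generic points in the same class meets no wall. This is immediate for two regions sharing a facet that is not a wall. By induction along a path, it suffices to prove the following for generic points $p,q,u$ in free regions: if $pq$ and $qu$ meet no wall, then neither does $pu$.

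Suppose that $pu$ meets a wall. In the triangle $pqu$, choose a point $w$ of the closed walls that is farthest from the line $pu$. A wall crosses $pu$ transversally and none meets the other two sides, so $w$ is interior to the triangle. By genericity, no hyperplane is parallel to $pu$ and no three hyperplanes meet in the triangle. Thus $w$ lies on a ridge.

The part of the triangle farther from $pu$ than $w$ is convex, contains $q$ and meets no wall. Near $w$, it meets three of the four regions at that ridge. These three regions are free and belong to one run, so the ridge is bad. This contradiction proves the claim.

**Patterns.** Fix a class. For every wall bounding one of its regions, prescribe that region's side of the wall's hyperplane.

Every region of the class obeys these prescriptions. Otherwise, a segment from the offending region to a point just inside the relevant wall would cross that wall, contrary to the claim. Conversely, suppose a region obeys all the prescriptions. A generic segment to it from the class crosses none of the prescribed hyperplanes, so it never leaves the class. Each class is therefore described by one pattern. ∎

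It remains to count reflex ridges. In a two-dimensional section, the $M$ polygons may have $MN$ vertices in total. However, they share only $N$ lines, and this forces many of their vertices to coincide.

**Proposition 5.** *A simple arrangement has $O(N^{d-1}\sqrt M)$ reflex ridges.*

*Proof.* Consider a reflex ridge in $H_i\cap H_{i'}$. Its blocked region lies in some $C_j$. Both neighbors of that region at the ridge are free, so $i,i'\in s_j$.

Choose a vertex $v$ in the closure of the ridge. Let $\Pi$ be the plane defined by the other $d-2$ hyperplanes through $v$. Then $v$ is a vertex of the possibly unbounded polygon $C_j\cap\Pi$. A pair $(\Pi,v)$ arises from at most $2^{d-2}$ ridges, and there are at most $N^{d-2}$ choices of $\Pi$.

Fix $\Pi$. Order the gradients of the remaining functions, restricted to $\Pi$, cyclically by angle. A polygon vertex determines the arc of angle less than $\pi$ between its two gradients. Its *length* is the number of steps of the cyclic order along this arc.

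A direction inside the arc has that vertex as its unique minimizer over the polygon. The arcs of one polygon therefore have disjoint interiors, and their lengths sum to at most $N$. So, over all $M$ polygons, at most $MN/\sqrt M$ vertices are longer than $\sqrt M$. At most $N\sqrt M$ pairs of lines have length at most $\sqrt M$, and each pair gives one point. Thus $\Pi$ contains at most $2N\sqrt M$ distinct polygon vertices. ∎

**Theorem 3.** *For every fixed $n\ge1$,*
$$\kappa_{\rm all}(N,M)=O(N^n\sqrt M).$$
*For every fixed $n\ge2$,*
$$\kappa_{\rm one}(N,M)=O(M^n+N^{n-1}\sqrt M).$$

*Proof.* By Propositions 3–5, it remains to bound $g$.

For all thresholds, a generic upward ray connects any free region, through free regions, to the region where every $\varphi_i$ is negative. Hence $g=1$.

For one threshold, $O(N^{n-1})$ components contain an unbounded region. Fix a generic linear height function. In any other component, take a region $R$ whose lowest vertex $v$ is as low as possible.

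The $n$ neighbors of $R$ across the facets at $v$ contain points lower than $v$, so they are blocked. Thus, for each $H_i$ through $v$, we have $\varphi_i<0$ on $R$, and there is an index $j(i)$ with $i\in s_{j(i)}$ and $v\in C_{j(i)}$. The set $\bigcap_iC_{j(i)}$ contains $v$ and lies in the cone opposite to $R$ at $v$. So $v$ is its unique highest point.

There are at most $M^n$ such points, and each is the lowest vertex of only one region. Hence $g=O(M^n+N^{n-1})$. ∎

Our patterns use both sides of the hyperplanes, so they are not yet selector sets. A penalty term converts them.

**Corollary 1 (Cost of negation).** *Fix $n$. If $f$ is a TLL NN of size $(N,M)$, then $-f$ is a TLL NN of size $(N^2,O(N^n\sqrt M))$. For $2n\le N\le M\le N^2$, there is such an $f$ for which every TLL NN computing $-f$, with any number of local linear functions, has*
$$\Omega\big(N^n\sqrt M\,2^{-2c\sqrt{\log M}}\big)$$
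*selector sets.*

*Proof.* The lower bound is Theorem 2 with $k=1$.

For the upper bound, take the non-empty polyhedra in the all-threshold list of Theorem 3. The union of their closures is $\operatorname{epi}f$. Each closure has the form
$$\{(x,y):u(x)\le y\le w(x)\},\qquad u=\max_{i\in A}\ell_i,\quad w=\min_{i'\in A'}\ell_{i'},$$
with $A\neq\emptyset$. Define $p=\max\{u,\ u+\Lambda(u-w)\}$, or $p=u$ if $A'$ is empty.

On the non-empty polyhedron $D=\{u\le w\}$, we have $p=u\ge f$. By Hoffman's bound [16], the distance to a non-empty polyhedron is at most a constant times the largest violation of its constraints. Outside $D$, that violation is $u-w$. Since $u-f$ is Lipschitz, we have $p\ge f$ everywhere once $\Lambda$ is large. Choose one $\Lambda$ that works for the whole list.

Every point $(x,f(x))$ lies in one of the closures, and the corresponding $p$ satisfies $p(x)=f(x)$. Thus $f$ is the minimum of the functions $p$. Each $p$ is a maximum of functions $\ell_i$ and $\ell_i+\Lambda(\ell_i-\ell_{i'})$, of which there are at most $N^2$ altogether. Negating gives the required network. ∎

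### 4.3 Short Lists for Few Selector Sets

When $M$ is small, most hyperplane crossings are irrelevant: a region needs only one negative function from each selector set. We choose that function according to a random order. The resulting list consists entirely of the intersection terms of [1].

**Theorem 4.** *Let $d=n\ge2$ for one threshold, or $d=n+1$ for all thresholds. Every TLL NN of size $(N,M)$ has an LP list consisting of*
$$O\big(N^{\lfloor d/2\rfloor}(M\log N)^{\lceil d/2\rceil}\big)$$
*intersection terms.*

*Proof.* If $M\log N>N$, one term per free region suffices. Assume that $M\log N\le N$ and, by Proposition 3, that the arrangement is simple.

Order the selector sets independently and uniformly at random. Label each free region by $T=(i_1,\dots,i_M)$, where $i_j$ is the first element of $s_j$ whose function is negative on the region. The terms corresponding to the labels form a valid family. We bound the expected number of labels.

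For a label $T$, let $Z_T$ be the polyhedron defined by the following constraints, for all $j$:
$$\varphi_{i_j}\le0,\qquad \varphi_i\ge0\quad\text{for every }i\text{ preceding }i_j\text{ in }s_j .$$
These polyhedra are unions of closed regions and have disjoint interiors.

If the constraints of $Z_T$ involve fewer than $d$ hyperplanes, each of those hyperplanes is among the first $d-1$ in some selector set. There are $O(M^{d-1})$ such polyhedra, which is within the claimed bound. Every other $Z_T$ has a vertex, and each vertex belongs to at most $2^d$ of the polyhedra. It therefore suffices to count these vertices.

Let $v$ be one of them, and let $I$ index the $d$ hyperplanes through it. For each $i\in I$, there is a selector set $s_{j(i)}$ containing $i$ in which all functions up to and including $\varphi_i$ are non-negative at $v$.

Fix a generic linear function $\psi$ in advance, and write
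$$\psi(z)-\psi(v)=\sum_{i\in I}\lambda_i\varphi_i(z),\qquad \lambda_i\ne0 .$$
After replacing $\psi$ by $-\psi$ if necessary, the set $A=\{i:\lambda_i>0\}$ has size $r\ge\lceil d/2\rceil$. Put
$$\Gamma=\bigcap_{i\in I\setminus A}H_i,\qquad J=\{j(i):i\in A\}.$$
For $j\in J$, let $t_j$ be the last position in $s_j$ of an index $i\in A$ with $j(i)=j$. Consider the program
$$\text{minimize }\psi\text{ on }\Gamma,\quad\text{subject to }\varphi_i\ge0\text{ for the first }t_j\text{ elements of each }s_j,\ j\in J.\tag{1}$$
The point $v$ is feasible, and the constraints include all $i\in A$. On $\Gamma$ we have $\psi-\psi(v)=\sum_{i\in A}\lambda_i\varphi_i$, so $v$ is the unique minimizer. Moreover, for every $j\in J$, the $t_j$-th function of $s_j$ vanishes at $v$.

Now fix the sign of $\psi$, the flat $\Gamma$, the set $J$ and the positions $t_j$. Condition on the *unordered* sets of the first $t_j$ elements. This determines the unique minimizer of (1), if there is one, and that point lies on at most $d$ hyperplanes. The last elements of the prefixes are independent and uniform. The probability that all their functions vanish at the minimizer is therefore at most $\prod_{j\in J}d/t_j$.

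Summing over the positions gives at most $(d(1+\ln N))^r$. There are at most $N^{d-r}$ choices of $\Gamma$ and $M^r$ choices of $J$. The expected number of vertices is thus at most
$$2\sum_{r=\lceil d/2\rceil}^{d}N^{d-r}\big(dM(1+\ln N)\big)^r
=O\big(N^{\lfloor d/2\rfloor}(M\log N)^{\lceil d/2\rceil}\big).$$
Some choice of orders attains this bound. ∎

### 4.4 On the Optimality of Fast BATLLNN

The free regions of [1] form a one-threshold LP list of length $O(N^n)$. Combining this with Theorems 2–4 gives the following table. Here $\approx$ means equality up to a factor $2^{O(\sqrt{\log M})}$ and constants, and $k$ is the parameter used in Theorem 2. Throughout, $N\ge2n$ and $n\le M\le N^2$.

| Case | Range | Optimal worst-case length | $k$ |
|---|---|---|---|
| All thresholds | $M\ge N$, or $n=1$ | $\approx N^n\sqrt M$ | $1$ |
| All thresholds | $M\le N^{o(1)}$ | $N^{\lceil n/2\rceil+o(1)}$ | $\lceil n/2\rceil$ |
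| One threshold, $n\ge2$ | $M\ge N$ | $\Theta(N^n)$ | $0$ |
| One threshold, $n\ge2$ | $N^{1-1/(2n-1)}\le M\le N$ | $\Theta(M^n)$ | $0$ |
| One threshold, $n=2$ | $M\le N$ | $\approx M^2+N\sqrt M$ | $0,1$ |
| One threshold, $n\ge2$ | $M\le N^{o(1)}$ | $N^{\lfloor n/2\rfloor+o(1)}$ | $\lfloor n/2\rfloor$ |

For $M=N$, the region count of Fast BATLLNN is therefore optimal among one-threshold lists, up to a constant. Serving all thresholds with one list costs a further factor of $N^{1/2-o(1)}$ in the worst case, and a factor of $O(\sqrt N)$ suffices.

**Remark.** Two questions remain open. First, for $d\ge3$, our bounds do not match in the intermediate ranges of $M$ omitted from the table. Second, Theorem 3 uses both sides of the hyperplanes, and Corollary 1 introduces new local linear functions. We have not shown that $O(N^n\sqrt M)$ of the original intersection terms suffice for all thresholds.
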